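# Community Detection with Short Messages: The Price of Label Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ver Steeg, Moore, Galstyan and Allahverdyan solved a toy model of community detection in which each message is one group label, and observed that it deteriorates as the number $q$ of groups grows. We trace this to the combination of short messages and symmetry among the labels. We study memoryless, nonbacktracking message passing on the assortative block model with equal groups. A fraction $\rho$ of the labels is revealed, and the number of nodes tends to infinity before the number of rounds. Fix the average degree $c$ and the edge strength $\theta<1$ anywhere above the Kesten–Stigum threshold $c\theta^2=1$, and let $q$ be large. To label a small constant fraction of the nodes correctly for every $\rho>0$, label-symmetric rules need $\Theta(q)$ bits per message, while general rules need only $\Theta(\log q)$. For every budget from $\log_2(q+1)$ to $o(q)$ bits, the best symmetric rules reach this accuracy at a critical fraction $\rho=q^{1-\xi+o(1)}$, where $c\theta^\xi=1$. Finally, suppose $c$ grows with $q$ so that the toy model's instability threshold in $\theta$ tends to zero. Then that threshold is asymptotically optimal among all symmetric rules whose messages name one label, whatever numerical data they attach to it.

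## I. Introduction

The sparse stochastic block model (SBM) has an easy phase above the Kesten–Stigum (KS) threshold. This was predicted by the cavity method [1], and efficient algorithms are now known in this phase for two groups [2], for any fixed number $q$ of groups [3], and for growing $q$ [4]. If a fraction $\rho>0$ of the labels is revealed, even a local algorithm beats chance there, by a margin that does not vanish with $\rho$ [5]. The standard local algorithm, belief propagation (BP), sends $q-1$ real numbers along each edge.

Ver Steeg, Moore, Galstyan and Allahverdyan [6] went to the opposite extreme. In their toy model a node sends the label it receives most often, breaking ties at random. They located the point $\delta_c^{(2)}$ where the uninformative, or paramagnetic, fixed point loses stability. They found numerically that it moves away from the KS threshold as $q$ grows, and that below it the accuracy can jump at a positive value of $\rho$. For BP, such jumps are found below the KS threshold [7]. One might hope to close the gap by attaching a confidence to each label, or by sending a few candidates.

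The closest rigorous work concerns two labels on trees. Mossel [8] treated symmetric one-bit rules. Jain, Koehler, Liu and Mossel [9], settling a conjecture of [10], proved that $L$-symbol messages on regular trees miss the KS threshold by an amount between two inverse powers of $L$. Their lower bound holds even with exact labels at the leaves, but it excludes only a window near the threshold. In one-shot estimation, Barnes, Han and Özgür [11] showed that $b$ bits retain the Fisher information of only $O(b)$ coordinates of a Gaussian vector. Shared randomness is also known to help in communication-limited testing [12]. To our knowledge, the message length needed for $q$ groups has not been determined.

*Our Contributions.* We work in the model of Section II: rules are memoryless and nonbacktracking, they may change from round to round, and the number of nodes tends to infinity first.

First, for every degree and every $q$, we bound the threshold of symmetric rules whose messages single out at most $k\le q/2$ labels (Theorem 1). For $k=1$ the bound matches the toy model asymptotically, provided $q\to\infty$ and $\delta_c^{(2)}/c\to0$. In that regime confidences do not improve the threshold to leading order.

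Second, we fix $c$ and $\theta<1$ above the KS threshold and let $q$ be large. Symmetric rules with at most $q/C$ bits, for a constant $C$, then cannot amplify a vanishing fraction of revealed labels. For budgets from $\log_2(q+1)$ to $o(q)$ bits, the fraction they need for constant accuracy is $q^{1-\xi+o(1)}$ (Theorems 2 and 3).

Third, in the same regime, constant accuracy can be reached for every $\rho>0$ by a symmetric rule with $O(q)$ bits, and by a nonsymmetric rule with $\log_2q+O(1)$ bits (Theorem 4). Symmetry, which makes the toy model solvable, thus has an exponential cost in message length.

Like [9], we follow moments of the posterior through a linearization of BP. The additional observation is that a short symmetric message leaves the posterior flat on most labels. A suitable higher moment then contracts, even when $c\theta^2>1$.

## II. Stochastic Block Models and Message Passing

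Each of $N$ nodes has an independent uniform label in $[q]=\{1,\dots,q\}$. Two nodes are linked with probability $q\alpha/N$ if their labels agree and $q\gamma/N$ otherwise, where $\alpha>\gamma>0$. We write
$$c=\alpha+(q-1)\gamma,\qquad \delta=\alpha-\gamma,\qquad \theta=\delta/c\in(0,1).$$
The KS threshold is $c\theta^2=1$, or $\delta=\sqrt c$. Each node is told its own label independently with probability $\rho$.

A *rule* has a finite alphabet $\Sigma$ and a finite number of rounds. It uses $b$ bits if $|\Sigma|\le2^b$. The message $i\to j$ in round $t$ is a random function of the revealed label of $i$, if there is one, and of the multiset of round $t-1$ messages $l\to i$ with $l\ne j$. In round $0$ this multiset is empty. At the end each node guesses its label from its revealed label, if any, and all the last messages it received. All random choices are independent. The functions may depend on $t$, and the rule may be tuned to $q,c,\theta,\rho$, but not to $N$.

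The *accuracy* $\eta$ is the limit as $N\to\infty$ of the expected fraction of correct guesses. A class of rules *amplifies* if there is an $\epsilon>0$ such that, for every $\rho>0$, some rule in the class has $\eta\ge1/q+\epsilon$.

Neighborhoods of fixed radius converge to labeled Poisson trees (see [5, Lemma 1]), so the population dynamics used in [6] is exact here. Let $P(\sigma|s)$ be the law of a message sent by a node with label $s$, and let $\bar P$ be its average over $s$. A node with label $s$ receives independent Poisson numbers of the symbols $\sigma$, with means
$$\mu_s(\sigma)=c\,[\theta P(\sigma|s)+(1-\theta)\bar P(\sigma)].\tag{1}$$
The same law governs the inputs to the final guess. A node can therefore perform the last update for itself and guess from the result.

A rule is *symmetric* if the permutations of $[q]$ act on $\Sigma$, and permuting the revealed label and the inputs of any update permutes the law of its output in the same way. It has *width* at most $k$ if, for each symbol $\sigma$, the stabilizer of $\sigma$ has an orbit containing at least $q-k$ labels. The toy model has width one. A list of $k$ labels, together with any finite amount of data unaffected by permutations, has width at most $k$.

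Short messages have small width, by an argument like the support theorems for symmetric circuits [13]. Suppose $3k<q$ and $|\Sigma|<\binom q{k+1}$. If $U$ is a union of orbits of the stabilizer of $\sigma$, then that stabilizer preserves $U$, so $\binom q{|U|}\le|\Sigma|$. Hence $|U|\le k$ or $|U|\ge q-k$. If all orbits had size at most $k$, some union would have size in $[k+1,2k]$, which is impossible. So the width is at most $k$. Since $\binom q{b+1}\ge2^{b+1}$ for integers $1\le b<q/3$, *a symmetric rule with $b<q/3$ bits has width at most $b$.*

## III. Stability of the Paramagnetic Phase

Fix a symmetric rule of width at most $k$, where $1\le k\le q/2$, and a real number $p\ge2$. We measure the information in an observation by $\mathbb E\,\Phi(\pi)$, where $\pi$ is the posterior of the label and
$$\Phi(\pi)=\frac1q\sum_s|q\pi_s-1|^p .$$
Since $\Phi$ is convex, processing an observation cannot increase its information. A revealed label has information at most $q^{p-1}$.

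In a given round, discard symbols with $\bar P(\sigma)=0$ and put $x_s(\sigma)=P(\sigma|s)/\bar P(\sigma)-1$. Then $x_s\ge-1$ and $\sum_sx_s=0$. When $\sigma\sim\bar P$, the variable $X=x_s(\sigma)$ has mean zero, and by symmetry its law does not depend on $s$. The information in a message is $u^p$, where $u=\|X\|_p$.

### The effect of small width

For each $\sigma$ there is a set $A$ of $k$ labels outside which $x_s$ takes a single value $x_*$. Since $(q-k)x_*=-\sum_{A}x_s$, Jensen's inequality gives, for $2\le j\le p$,
$$(q-k)|x_*|^j\le\Big(\frac k{q-k}\Big)^{j-1}\sum_A|x_s|^j\le\frac k{q-k}\sum_A|x_s|^j .$$
Therefore
$$\frac1q\sum_s|x_s|^j\le\frac1{q-k}\sum_A|x_s|^j\le\frac k{q-k}\Big(\frac1k\sum_s|x_s|^p\Big)^{j/p}.$$
Averaging over $\sigma$ and using concavity, we obtain
$$\mathbb E|X|^j\le\frac k{q-k}\big[(q/k)^{1/p}u\big]^j,\qquad 2\le j\le p.\tag{2}$$

### One round

Draw $n\sim\mathrm{Poisson}(c)$ and independent symbols $\sigma_1,\dots,\sigma_n\sim\bar P$. Expectations below refer to this reference law. By (1), the inputs of a node with label $s$ have density
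$$\Lambda_s=\prod_i\big(1+\theta x_s(\sigma_i)\big)=1+S_s+R_s,\qquad S_s=\theta\sum_ix_s(\sigma_i),$$
where $R_s$ collects the products of two or more terms. A bar denotes the average over $s$. The information in the inputs is $v^p=\mathbb E[\bar\Lambda^{1-p}|\Lambda_1-\bar\Lambda|^p]$. Allowing for the node's own revealed label,
$$u_0^p\le\rho q^{p-1},\qquad u_{t+1}^p\le\rho q^{p-1}+v_t^p.\tag{3}$$

We now bound $v$ when $u\le1$. Write $S=S_1$. Since $\bar S=0$, we have $\Lambda_1-\bar\Lambda=S+R_1-\bar R$. Given $n$, independence gives $\|R_s\|_p\le2^nu^2$. Also $\bar\Lambda\ge(1-\theta)^n$. Thus
$$\mathbb E\big[\bar\Lambda^{1-p}|R_1-\bar R|^p\big]\le u^{2p}\,\mathbb E\big[(1-\theta)^{-np}2^{(n+1)p}\big].$$

For the linear term we use
$$\bar\Lambda^{1-p}\le1+p(1-\theta)^{-np}|\bar\Lambda-1|,\qquad |S|^p\le n^{p-1}\sum_i|x_1(\sigma_i)|^p.$$
Given $n$ and $\sigma_i$, the variable $\bar\Lambda$ is a convex combination of the products $\prod_{l\ne i}(1+\theta x_s(\sigma_l))$, with weights $(1+\theta x_s(\sigma_i))/q$. So $\mathbb E[\,|\bar\Lambda-1|\mid n,\sigma_i]\le2^nu$, and
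$$\mathbb E\big[\bar\Lambda^{1-p}|S|^p\big]\le\mathbb E|S|^p+p\,u^{p+1}\,\mathbb E\big[(1-\theta)^{-np}n^p2^n\big].$$
The Poisson expectations are finite. Minkowski's inequality with weight $\bar\Lambda^{1-p}$ now gives
$$v\le\|S\|_p+Ku^{1+1/p}.\tag{4}$$
Here $K\ge1$ depends only on $c,\theta,p$, and is bounded when $p$ is bounded. It does not depend on $q$ or on the rule.

Suppose that $\|S\|_p\le(1-2\kappa)u$ in every round, and put $u_*^p=\rho q^{p-1}/\kappa$. If $u_t\le u_*\le(\kappa/K)^p$, then (4) gives $v_t\le(1-\kappa)u_*$. By (3), $u_{t+1}^p\le\kappa u_*^p+(1-\kappa)u_*^p=u_*^p$. So the information stays below $u_*^p$ in all rounds, and also at the final guess. Since $q\max_s\pi_s-1\le(q\Phi(\pi))^{1/p}$, the accuracy is at most $1/q+q^{1/p-1}u_*$. We have proved the following.

**Lemma 1.** *Let $0<\kappa\le1/2$. If $\|S\|_p\le(1-2\kappa)u$ in every round and $\rho\le\kappa(\kappa/K)^{p^2}q^{1-p}$, then $\eta\le1/q+(\rho/\kappa)^{1/p}$.*

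## IV. Analysis for Arbitrary Degree

Take $p$ to be an even integer. We compare $S$ with a Poisson variable, as in sharp forms of Rosenthal's inequality [14]. Put $\mu=ck/(q-k)$ and $w=\theta(q/k)^{1/p}u$.

The first cumulant of $S$ vanishes. For $2\le j\le p$, its $j$th cumulant $c\theta^j\mathbb EX^j$ is at most $\mu w^j$ in absolute value, by (2). These bounds are exactly the cumulants of $w(Z-\mu)$, where $Z\sim\mathrm{Poisson}(\mu)$. A moment is a sum of products of cumulants, so
$$\|S\|_p\le\theta\,(q/k)^{1/p}\,\|Z-\mu\|_p\;u.\tag{5}$$

To choose $p$, fix $\beta>0$. We have $|y|^p\le(p/(e\beta))^pe^{\beta|y|}$ and $\mathbb Ee^{\beta|Z-\mu|}\le2e^{\mu(e^\beta-1-\beta)}$. Let $H=\ln(2q/k)+\mu(e^\beta-1-\beta)$, and let $p$ be the least even integer with $p\ge H$. The factor multiplying $u$ in (5) is then at most
$$\theta\,\frac p{e\beta}\,e^{H/p}\le\frac{\theta(H+2)}\beta .$$
Accordingly, define
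$$D(\mu,L)=\inf_{\beta>0}\frac{L+\mu(e^\beta-1-\beta)}\beta .$$
The function $e^\beta-1-\beta$ is at least $\beta^2/2$, and for $\beta<3$ it is at most $\beta^2/(2-2\beta/3)$. Hence
$$\sqrt{2\mu L}\le D(\mu,L)\le\sqrt{2\mu L}+L/3.\tag{6}$$
Lemma 1 now gives our first bound.

**Theorem 1.** *Let $c>0$, $0<\theta<1$ and $1\le k\le q/2$. Symmetric rules of width at most $k$ do not amplify if*
$$\theta\,D\Big(\frac{ck}{q-k},\;2+\ln\frac{2q}k\Big)<1 .$$

We compare this with the toy model. There the probability $\eta$ of a correct message evolves as $\eta\mapsto g(\eta)$. The count $Z_1$ of the correct label is Poisson with mean $\gamma+\delta\eta$, and the counts $Z_2,\dots,Z_q$ are Poisson with mean $(c-\gamma-\delta\eta)/(q-1)$. At $\eta=1/q$ all the means equal $c/q$, which we now call $\mu$. Let $W$ be the probability, given the counts, that label $1$ wins. Differentiating the Poisson weights and using symmetry,
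$$g'(1/q)=\frac\delta\mu\,\frac q{q-1}\,\mathbb E[W(Z_1-\bar Z)]=\frac{\delta E_q}{(q-1)\mu},\qquad E_q=\mathbb E\max_sZ_s-\mu .$$
The instability threshold of [6] is therefore
$$\delta_c^{(2)}=(1-1/q)\,c/E_q.\tag{7}$$
Above it the toy model amplifies. Start from the revealed labels, with random labels elsewhere. Then $\eta-1/q$ grows geometrically until it exceeds a constant independent of $\rho$.

Let $L=2+\ln2q$ and $D=D(\mu,L)$. Bounding the maximum of exponentials by their sum gives $E_q\le D$. We claim that $E_q\sim D$ whenever $q\to\infty$ and $D\to\infty$.

Let $I(y)=(\mu+y)\ln(1+y/\mu)-y$, the Legendre transform of $\mu(e^\beta-1-\beta)$. The definition of $D$ gives $I(D)\le L$, and Stirling's bound gives $\Pr(Z_1=j)\ge e^{-I(j-\mu)}/(e\sqrt j)$. Fix $0<\epsilon<1/2$ and consider the integers $j$ with $(1-2\epsilon)D\le j-\mu\le(1-\epsilon)D$. They satisfy $I(j-\mu)\le(1-\epsilon)L$ by convexity, and $j\le2D^2$ by (6). Summing over them,
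$$\Pr\big(Z_1\ge\mu+(1-2\epsilon)D\big)\ge\frac{\epsilon D-1}{e\sqrt2\,D}\,e^{-(1-\epsilon)L}\gg\frac1q .$$
So one of $Z_2,\dots,Z_q$ reaches this level with probability $1-o(1)$. On the complementary event, bound the maximum below by $Z_1$, which is independent of that event and has mean $\mu$. This gives $E_q\ge(1-2\epsilon-o(1))D$ and proves the claim.

If $\delta_c^{(2)}/c\to0$, then $E_q\to\infty$ by (7), so the claim applies. Also $D(c/(q-1),L)\le\frac q{q-1}D$. Theorem 1 with $k=1$ therefore matches (7).

**Corollary 1.** *Let $q\to\infty$, with $c=c(q)$ such that $\delta_c^{(2)}/c\to0$. For each $\epsilon>0$ and all large $q$, symmetric rules of width one do not amplify when $\delta\le(1-\epsilon)\delta_c^{(2)}$, while the toy model amplifies when $\delta>\delta_c^{(2)}$.*

For example, if $c\gg q\ln q$, the claim and (6) give $\delta_c^{(2)}\sim\sqrt{cq/(2\ln q)}$. This is the growth with $q$ suspected in [6], and no symmetric rule of width one avoids it.

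## V. Analysis for Fixed Degree

From now on $c$ and $\theta<1$ are fixed, with $c\theta^2>1$, and constants depend only on them. Define
$$\xi=\frac{\ln c}{\ln(1/\theta)},$$
so that $c\theta^\xi=1$. Being above the KS threshold means that $\xi>2$.

### How many revealed labels are necessary

Take $p=\xi+\varepsilon$ with $0<\varepsilon\le1$, and let $\psi(x)=|x|^{p-2}x$. Let $Y$ be distributed as $\theta X$ and independent of $S$. Since $n$ is Poisson and $\mathbb EY=0$,
$$\mathbb E|S|^p=\mathbb E[S\psi(S)]=c\,\mathbb E\big[Y(\psi(S+Y)-\psi(S))\big].$$
For $0<\tau\le1$ we have
$$|\psi(x+y)-\psi(x)|\le(1+2\tau)^{p-1}|y|^{p-1}+p\,(2/\tau)^{p-2}|x|^{p-2}|y| .$$
The first term suffices when $|x|\le\tau|y|$, by the triangle inequality. The second suffices otherwise, by the mean value theorem.

Choose $\tau=\min\{1,\varepsilon\ln(1/\theta)/(8\xi)\}$, so that $(1+2\tau)^{p-1}\le\theta^{-\varepsilon/4}$. We have $c\theta^p=\theta^\varepsilon$, and (2) gives $\mathbb EX^2\le2(k/q)^{1-2/\xi}u^2$. If $u=0$ then $S=0$. Otherwise the gain $\Gamma=\|S\|_p/u$ satisfies
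$$\Gamma^p\le\theta^{3\varepsilon/4}+C_1\varepsilon^{-\xi}(k/q)^{1-2/\xi}\,\Gamma^{p-2}.$$

The difference $\theta^{\varepsilon/2}-\theta^{3\varepsilon/4}$ is at least a constant times $\varepsilon$. If $k\le\varepsilon^Cq/C$ with $C$ large enough, it exceeds the coefficient of $\Gamma^{p-2}$. Then $\Gamma^p\le\theta^{\varepsilon/2}\max(1,\Gamma^{p-2})$. This forces $\Gamma<1$, and hence $\Gamma\le\theta^{\varepsilon/(2p)}\le1-2\varepsilon/C_2$. We apply Lemma 1 with $\kappa=\varepsilon/C_2$, noting that $p\le\xi+1$, and enlarge $C$.

**Theorem 2.** *Fix $c\theta^2>1$ with $0<\theta<1$. There is a constant $C\ge4$ such that the following holds for all $q$ and all $0<\varepsilon\le1$. If a symmetric rule has width at most $k$, or uses $k$ bits, and*
$$1\le k\le\varepsilon^Cq/C,\qquad \rho\le\varepsilon^Cq^{1-\xi-\varepsilon}/C,$$
*then*
$$\eta\le\frac1q+\Big(\frac{C\rho}\varepsilon\Big)^{1/(\xi+\varepsilon)}\le\frac2{\sqrt q}.$$

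Taking $\varepsilon=1$ shows that symmetric rules with at most $q/C$ bits do not amplify.

### How many revealed labels are sufficient

We add a blank symbol to the alphabet of the toy model and use two updates.

- *Copy:* if exactly one input is nonblank, send it.
- *Match:* if exactly two inputs are nonblank and they agree, send their common label.

In all other cases the node sends a blank. The idea that two agreeing labels are strong evidence when $q$ is large was used by Kanade, Mossel and Schramm [5].

By symmetry, two numbers describe a message. It is nonblank with probability $d$. A nonblank message is the sender's label with probability $m$, and a uniformly random label otherwise. By (1), a node receives $\mathrm{Poisson}(cd)$ nonblank inputs, each of the same form with $m$ replaced by $y=\theta m$.

A copy step therefore maps $(d,m)$ to $(cde^{-cd},\theta m)$. With $z=y^2+(1-y^2)/q$, a match step gives
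$$d'=\tfrac12(cd)^2e^{-cd}z,\qquad m'=\frac{y^2+2y(1-y)/q}z\ge\frac{y^2}z.\tag{8}$$

Let $d_0=\min\{1,\frac12\ln c\}/c$. To *refill* means to copy for as long as $d<d_0$. Each such step multiplies $d$ by at least $\sqrt c$. So the refill ends, and the densities entering its steps sum to at most $d_0/(1-c^{-1/2})$. Since $c\theta^\xi=1$, each step multiplies $md^{1/\xi}$ by $e^{-cd/\xi}$. A refill started at $(d,m)$ thus ends with
$$d_{\rm end}\in[d_0,1],\qquad m_{\rm end}\ge a_1\,m\,d^{1/\xi},\tag{9}$$
where $a_1>0$ is a constant.

Now start from $d\in[d_0,1]$, match once, and refill. By (8), (9) and $z\le2\max(m^2,1/q)$, there is a constant $a_2\in(0,1]$ such that
$$m_{\rm new}\ge a_2\min\{m^{2/\xi},\;m^2q^{1-1/\xi}\}.$$
So $m$ at least doubles whenever
$$(2/a_2)\,q^{1/\xi-1}\le m\le m_0:=(a_2/2)^{\xi/(\xi-2)}.$$

Initially the revealed nodes send their labels and the others send blanks, so $(d,m)=(\rho,1)$. One refill gives $m\ge a_1\rho^{1/\xi}$. This is at least the lower end of the range above if $\rho\ge Cq^{1-\xi}$ with $C$ large enough. We then match and refill until $m\ge m_0$, which gives accuracy at least $d_0m_0$.

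**Theorem 3.** *Fix $c\theta^2>1$ with $0<\theta<1$. There are constants $C,\eta_0>0$ such that, for every $q$ and every $\rho\ge Cq^{1-\xi}$, a symmetric rule with $q+1$ symbols has accuracy at least $\eta_0$.*

Let $\rho_c$ be the infimum of the $\rho$ at which some symmetric $b$-bit rule reaches accuracy $\eta_0$. Theorems 2 and 3 show that, as $q\to\infty$,
$$\rho_c=q^{1-\xi+o(1)}\qquad\text{whenever}\quad\log_2(q+1)\le b=o(q).$$
If moreover $b\le q/(\ln q)^{C'}$ for a large constant $C'$, we may take $\varepsilon=1/\ln q$. The two bounds then agree up to a power of $\ln q$.

## VI. Inference from Arbitrarily Few Labels

We now construct rules that work for every $\rho>0$, with alphabets that do not depend on $\rho$. They have two parts: one finds a single group, and the other stores the groups already found. Recall that $1<\sqrt c<\delta<c$.

### Finding one group

Fix a label $a$. Messages lie in $\mathbb Z_M$, with $3\le M\le q$, and we put $\omega=2\pi/M$. The rounds are divided into blocks of length $\ell$. A block starts with messages $\pm1$ whose mean is $m>0$ in group $a$ and $0$ in every other group. During the block, each node sends the sum of its inputs modulo $M$.

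After $t$ rounds, let the mean of $e^{i\omega\sigma}$ be $\phi_t$ outside group $a$ and $\phi_t+\Delta_t$ inside it. Then $\phi_0=\cos\omega$ and $\Delta_0=im\sin\omega$. By (1),
$$\phi_{t+1}=e^{z_t},\qquad \phi_{t+1}+\Delta_{t+1}=e^{z_t+\delta\Delta_t},\qquad z_t=c\big[\phi_t-1+(1-\theta)\Delta_t/q\big].$$
Both exponents have nonpositive real part, so $|\Delta_{t+1}|\le\delta|\Delta_t|$ and $|1-\phi_{t+1}|\le|z_t|$. It follows that $|1-\phi_t|+|\Delta_t|/q$ grows by a factor of at most $c$ per round. It starts below $\omega^2$, because $q\ge M$. Hence $|z_t|\le c^{t+1}\omega^2$.

Put $\zeta=c^\ell\omega^2$, $G=\delta^\ell\sin\omega$ and $y_0=(\delta-1)/(6\delta)$. We have
$$\Delta_{t+1}=\delta\Delta_t\int_0^1e^{z_t+x\delta\Delta_t}\,dx .$$
For $t<\ell$, the integral differs from $1$ by at most $|z_t|+\delta|\Delta_t|\le(\zeta+Gm)\delta^{t+1-\ell}$. If $\zeta\le y_0$ and $Gm\le y_0$, these errors sum to at most $1/3$. The product of the integrals is then within $e^{1/3}-1<1/2$ of $1$, and
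$$\operatorname{Im}\Delta_\ell\ge Gm/2,\qquad |1-\phi_\ell|\le\zeta.\tag{10}$$

Take $M=\lceil(\delta\sqrt c)^{\ell/2}\rceil$. Since $\delta>\sqrt c$, we have $\zeta\to0$ and $G\to\infty$ as $\ell\to\infty$. Given $\zeta_0>0$, fix $\ell$ so that $M\ge3$, $G\ge8$ and $\zeta\le\min(\zeta_0,y_0/4)$.

At the start, nodes revealed to be in group $a$ send biased signs and all others send fair signs, so that $m=\min(\rho,y_0/G)$. In the last round of a block, a node replaces its sum $\sigma$ by a random sign with mean $\tau(\sin\omega\sigma-\operatorname{Im}\phi_\ell)/2$, where $\tau\in[0,1]$. These signs have mean $0$ outside group $a$ and $\tau\operatorname{Im}\Delta_\ell/2$ inside it. By (10), we can choose $\tau$ so that $m$ becomes $\min(2m,y_0/G)$.

After finitely many blocks, $Gm=y_0$. We run one more block and raise a flag with probability $(1-\cos\omega\sigma)/2$. Outside group $a$ the flag has probability at most $\zeta$. For group $a$, we use $1-\operatorname{Re}w\ge(\operatorname{Im}w)^2/2$, valid for $|w|\le1$. There the flag has probability at least $(y_0/2-\zeta)^2/4\ge y_0^2/64=:h_0$.

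**Lemma 2.** *For each $\zeta_0>0$ there is an $M$ with the following property. For all $q\ge M$, all $\rho>0$ and each label $a$, an $M$-symbol rule raises a flag with probability at least $h_0$ in group $a$, and at most $\zeta_0$ in every other group. The constant $h_0$ does not depend on $\zeta_0$, and the rule is the same for every $a$ up to renaming.*

### Storing many groups

Give each message a *slot* holding a label or a blank. Slots are updated by the copy and match steps of Section V, except that an outgoing label $a$ is kept only with a probability $\tau_a$, which we choose in each round. Let $P(a|s)$ be the law of the slot, let $\mu_s(a)$ be given by (1), and let $B_s=\sum_{a\in[q]}\mu_s(a)$. A copy step and a match step give, respectively,
$$P'(a|s)=\tau_a\,\mu_s(a)\,e^{-B_s},\qquad P'(a|s)=\tfrac12\tau_a\,\mu_s(a)^2e^{-B_s}.$$

Fix $r$ with $\sqrt c<r<\delta$, and put $\beta=c/(c-r)$. Define
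$$h_a=P(a|a),\qquad f_a=\max_{s\ne a}P(a|s),\qquad w_a=f_a+\beta h_a/q.$$
From (1), for $s\ne a$,
$$\mu_a(a)\ge\delta h_a,\qquad \mu_s(a)\le c(f_a+h_a/q)\le cw_a,\qquad B_s\le c\Big(h_s+\sum_{a'}w_{a'}\Big).\tag{11}$$

Assume for the moment that $e^{-B_s}\ge r/\delta$ for all $s$, in every round. In a copy step we can then choose $\tau_a$ so that $h_a'=rh_a$. Since $c+\beta r=\beta c$, this gives $w_a'\le cw_a$. In a match step we can arrange that $h_a'=h_a^2/2$, which gives $w_a'\le c^2w_a^2/2+\beta h_a^2/(2q)$.

A *cycle* is one match step followed by $j$ copy steps. Put
$$h_*=2r^{-j},\qquad \nu=2\beta(c/r^2)^j,\qquad \epsilon_j=h_*+3\nu+c^{-j-2}.$$
Since $r^2>c$, we can fix $j$ so that $c\epsilon_j\le\ln(\delta/r)$ and $2\epsilon_j\le h_0$. We take $q\ge c^{j+2}\max(3\nu,2\beta h_*)$.

Call $a$ *stored* if, at the start of a cycle, $h_a=h_*$ and $w_a\le c^{-j-2}$. Call it *settled* if also $w_a\le3\nu/q$. During the cycle, a stored label has $h_a\le h_*$, and it ends with $h_a=r^jh_*^2/2=h_*$. After every step of the cycle, $w_a$ is at most
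$$\tfrac12c^{j+2}(w_a^{\rm start})^2+\nu/q\;\le\;\tfrac12w_a^{\rm start}+\nu/q .$$
Thus stored and settled labels keep their respective bounds on $w_a$ throughout the cycle. Moreover, a stored label becomes settled within $O(\log q)$ cycles.

We will ensure that only stored labels occur in slots, and that at most one of them is unsettled. Then $h_s+\sum_aw_a\le\epsilon_j$. By (11), our assumption $e^{-B_s}\ge r/\delta$ follows by induction on the rounds. In addition, a slot is nonblank with probability at most $\epsilon_j$ in every group.

### Putting the parts together

A message consists of a slot, initially blank, and a register in $\mathbb Z_M$. We insert the labels $1,\dots,q$ in order.

When all earlier labels are settled, we run the rule of Lemma 2 for the next label $a$ in the register, with $\zeta_0=c^{-j-2}/2$. We time it to finish at the end of a cycle. Until then the slot and the register do not read each other, so each has the marginal law computed above. If the flag is raised and the slot is blank, we write $a$ into the slot with probability $\tau$.

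In group $a$, the flag is raised and the slot is blank with probability at least $h_0-\epsilon_j\ge h_*$. So we can choose $\tau$ to make $h_a=h_*$. Also $w_a\le\zeta_0+\beta h_*/q\le c^{-j-2}$. Thus $a$ is stored, and the probabilities of the other labels are unchanged. Once all labels are stored, guessing the content of the slot gives accuracy at least $h_*$. The alphabet has $M(q+1)$ symbols.

For a symmetric rule, we instead run $q$ copies of this construction in parallel, with the same schedule and independent random choices. Copy $a$ inserts only the label $a$ and waits until it is settled, so its slot is a single bit. The alphabet is $(\mathbb Z_M\times\{0,1\})^q$, and permutations act on its coordinates.

Each node guesses uniformly among the labels whose bits are set. The correct bit is set with probability $h_*$, and the expected number of wrong bits is at most $3\nu$. By Markov's inequality, with probability at least $h_*/2$ the correct bit is set and at most $6\nu/h_*$ wrong bits are. The accuracy is therefore at least $h_*/(2+12\nu/h_*)$.

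**Theorem 4.** *Fix $c\theta^2>1$ with $0<\theta<1$. There are constants $C,\eta_0>0$ such that, for all $q\ge C$ and every $\rho>0$, accuracy $\eta_0$ is reached by a symmetric rule with at most $Cq$ bits, and by a general rule with at most $\log_2q+C$ bits.*

Both orders are optimal. For symmetric rules this is Theorem 2. For general rules, an unrevealed node of degree at most $n$ sees one of at most $(|\Sigma|+1)^n$ multisets, so
$$\eta\le\rho+\Pr(\mathrm{Poisson}(c)>n)+(|\Sigma|+1)^n/q .$$
Taking $n$ to be a large constant and $\rho$ small shows that accuracy $\eta_0$ needs $\Omega(\log q)$ bits.

## VII. Discussion

The poor performance of the toy model with many groups is not an artifact of zero temperature or of its tiebreaking. At any fixed point of the easy phase with $\theta<1$, and for large $q$, every symmetric rule with $o(q)$ bits stays near the paramagnetic solution when $\rho$ is small enough. Among such rules, one label or a blank already attains the best exponent for the critical $\rho$. If the nodes agree on an order of the labels, a constant number of further bits removes the critical $\rho$ altogether.

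Our lower bounds use the order of limits and the absence of memory, backtracking and shared randomness. They do not cover long runs on a finite graph, where a symmetric rule might break the symmetry spontaneously. Nor do they cover the algorithm that reports all ties, whose messages are arbitrary subsets of $[q]$.

Our constructions use schedules tuned to the parameters, and we have not tried to make their accuracy approach that of BP. The nonsymmetric rule also spends $O(q\log(q/\rho))$ rounds visiting the groups one at a time. We leave open how many rounds short messages really need, and the exact logarithmic factor in $\rho_c$.
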